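# Optimal Mis-Selection Rates for Test-Based Selection in Linear Regression Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the choice of a submodel in fixed-design linear regression with unknown error distribution. For a rule built on $\chi^2$-tests, Liebscher gave polynomial bounds for the probability of underfitting. We add a screening step to this rule. Under the same assumptions, the underfitting probability then decays faster than every power of $n$. For bounded designs it is at most $e^{-r_n}$ for any prescribed $r_n=o(n)$, and the overfitting probability matches the nominal level with vanishing relative error over a wide range of levels. Under regularity conditions on the error density, we determine the best exponential rate of underfitting that any valid rule can achieve. The screened rule attains this rate without knowing the density. When the errors are known to be identically distributed, an omitted slope is detected at an exponential rate even under heavy tails.

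**Keywords:** Linear Regression; Model Selection; Error Exponents; Heavy Tails; Moderate Deviations

## 1. Introduction

This paper asks how small the probability of choosing a wrong submodel can be made when the design is fixed and the error distribution is unknown. Our starting point is the rule of Liebscher [1], which tests every submodel at a level $\alpha_n$ and returns the simplest one that is not rejected. For bounded designs and errors with $p$ moments, Theorem 3.1 of [1] makes two assertions. The true submodel is rejected with probability $\alpha_n(1+o(1))+O(n^{-1/2})$ if $p\ge3$. Underfitting has probability $O(n^{1-p})$ if $p>2$ and $\alpha_n$ decreases at most polynomially. Earlier rates for information criteria are due to Shao [2].

Exponential rates have been studied mainly in parametric families. Chambaz [3] used Stein's lemma to bound the underfitting exponent in nested models. He showed that penalised likelihood attains the bound in certain cases, including regression with random design and normal errors of known variance. For nonparametric hypotheses, optimal type-2 error exponents are known for tests of finitely many moment conditions (Canay and Otsu [4]) and for two-sample tests (Zhu *et al.* [5], Grootveld *et al.* [6]). For tests of independence on finite alphabets, the exponent is the umlaut information of Girardi *et al.* [7]. A separate literature obtains exponential deviation bounds under heavy tails by truncation; see Catoni [8] and Sun *et al.* [9]. We are not aware of a result giving the optimal underfitting exponent for fixed-design regression with unknown error law.

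We improve the theorem of [1] in three respects.

1) After a screening step, underfitting has superpolynomially small probability under the assumptions of [1], whatever the levels $\alpha_n$ are.

2) We find the exact optimal underfitting exponent, both for the class of independent errors used in [1] and for the class of i.i.d. errors. For each class, one rule attains the exponent simultaneously for all parameters and all regular error densities.

3) For bounded designs we remove the term $O(n^{-1/2})$ from the overfitting probability and weaken $p\ge3$ to $p>2$.

Point 2) is the main contribution. Point 1) rests on the truncation idea of [8,9]. Point 3) is a regression analogue of the self-normalised moderate deviation theorems in [10-12]. Adding a component that is almost never active under the null hypothesis is the power enhancement principle of Fan *et al.* [13], and the use of shrinking acceptance regions to reach Stein's exponent appears in [4,5].

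A change of the rule is unavoidable. We show that a single outlier can make the original rule accept all submodels. This also shows that the bound $O(n^{1-p})$ of [1] can fail by a logarithmic factor.

Section 2 describes the models and analyses the test statistic. Section 3 contains the screened rule and the main theorems. Examples follow in Section 4, and Section 5 gives the proofs.

## 2. Models

The master model is
$$Y_i=x_i^T\beta_0+\varepsilon_i,\qquad i=1,\dots,n,$$
or $Y=X\beta_0+\varepsilon$, with a fixed parameter $\beta_0\in\mathbb R^k$. The design points and errors may form triangular arrays. We use two classes of errors.

- $\mathcal E_1$: the $\varepsilon_i$ are independent, with mean zero, a common fixed variance $\sigma^2>0$, and $\sup_{n,i}\mathbb E|\varepsilon_i|^p<\infty$ for some $p>2$.
- $\mathcal E_2$: in addition, the $\varepsilon_i$ have a common law not depending on $n$.

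The first class is that of [1], whose proofs also use a uniform moment bound. We put $q=\min(p,3)$.

**Assumption $\mathcal A$.** $G_n=n^{-1}X^TX$ converges to a nonsingular matrix $\Gamma$, and $A_n:=\max_i\|x_i\|^2=o(n)$.

Let $B_{np}=\max_j\sum_i|x_{ij}|^p$. Since $cA_n^{p/2}\le B_{np}\le CnA_n^{p/2-1}$, the condition on $A_n$ is equivalent to the condition $B_{np}=o(n^{p/2})$ of [1]. The design is called *bounded* if $A_n=O(1)$.

The submodels are linear subspaces $\Theta_1,\dots,\Theta_{\bar\nu}$ of $\mathbb R^k$, with $\Theta_{\bar\nu}=\mathbb R^k$. Submodel $\nu$ has dimension $l(\nu)$ and a complexity $d(\nu)$ chosen by the user. As in [1], we assume that all the sets
$$\Theta_\nu^\circ=\Theta_\nu\setminus\bigcup_{j\ne\nu:\ d(j)\le d(\nu)}\Theta_j$$
are nonempty. Then $\Theta_\nu^\circ$ is dense in $\Theta_\nu$, because only finitely many proper subspaces are removed.

Let $\Pi$ and $\Pi_\nu$ be the orthogonal projections onto $X\mathbb R^k$ and $X\Theta_\nu$. For $\nu<\bar\nu$, the statistic and critical value of [1] are
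$$\bar M_n(\nu)=(n-l(\nu))\frac{\|(\Pi-\Pi_\nu)Y\|^2}{\|Y-\Pi_\nu Y\|^2},\qquad \psi_n(\nu)=\chi^2_{k-l(\nu)}\big(1-\alpha_n(d(\nu))\big),$$
where $0/0=0$ and $0<\alpha_n(d)\le\bar\alpha<1$. If $\beta_0\in\Theta_\nu$, then $\bar M_n(\nu)$ converges in law to $\chi^2_{k-l(\nu)}$, by Lindeberg's theorem and the law of large numbers. The first proposition shows that this approximation remains accurate far into the tail.

**Proposition 2.1.** Let Assumption $\mathcal A$ hold with a bounded design and errors in $\mathcal E_1$. Let $\beta_0\in\Theta_\nu$, $\nu<\bar\nu$, and write $\alpha_n=\alpha_n(d(\nu))$.

1) If $\ln(1/\alpha_n)=o(n^{1-2/q})$, then $\mathbb P\{\bar M_n(\nu)>\psi_n(\nu)\}=\alpha_n(1+o(1))$.

2) If $\ln(1/\alpha_n)=o(n)$, then $\mathbb P\{\bar M_n(\nu)>\psi_n(\nu)\}\le\alpha_n^{1-o(1)}$.

The second proposition describes the weakness of the statistic.

**Proposition 2.2.** Let Assumption $\mathcal A$ hold with a bounded design and errors in $\mathcal E_2$. Suppose that $t_n:=\min_d\ln(1/\alpha_n(d))\to\infty$ and $t_n=o(n)$. For every $\beta_0$ there is a constant $K$ such that, for large $n$,
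$$\mathbb P\{\bar M_n(j)\le\psi_n(j)\text{ for all }j<\bar\nu\}\ge\frac n2\,\mathbb P\{|\varepsilon_1|>Kn/\sqrt{t_n}\}.$$

Take $\alpha_n(d)=1/n$ and symmetric errors with $\mathbb P\{|\varepsilon_1|>u\}=u^{-p}(\ln u)^{-b}$ for large $u$, where $1<b<p/2$. The $p$-th moment is finite. If some submodel is simpler than the true one, the original rule underfits with probability at least $cn^{1-p}(\ln n)^{p/2-b}$. Thus part 2) of Theorem 3.1 in [1] does not hold as stated. In its proof, a factor $n$ is lost in the last step of display (6).

## 3. The Screened Selection Rule

Put $\rho_n=(n/A_n)\ln(2+A_n)$, and choose any sequence $r_n\to\infty$ with $r_n=o(\rho_n)$. For bounded designs this means $r_n=o(n)$. Define
$$L_n=(\rho_n/r_n)^{1/5},\qquad \tau_n=L_n\sqrt{A_n},\qquad \eta_n=1/\ln(2+L_n).$$
We clip the responses and fit the master model:
$$Z_i=\max(-\tau_n,\min(Y_i,\tau_n)),\qquad \tilde\beta=(X^TX)^{-1}X^TZ,\qquad \tilde\varepsilon_i=Z_i-x_i^T\tilde\beta .$$

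Angle brackets denote averages over $i=1,\dots,n$, and $\mathrm i$ is the imaginary unit. With $\tilde s=\langle\tilde\varepsilon^2\rangle$, set $V_n^{(0)}=0$ and
$$V_n^{(1)}=\sup_{\|a\|\le1}\Big(\big|\langle e^{\mathrm ia^Tx}\tilde\varepsilon\rangle\big|+\big|\langle e^{\mathrm ia^Tx}(\tilde\varepsilon^2-\tilde s)\rangle\big|\Big),$$
$$V_n^{(2)}=\sup_{\|a\|\le1,\ |b|\le1/\eta_n}\big|\langle e^{\mathrm i(a^Tx+b\tilde\varepsilon)}\rangle-\langle e^{\mathrm ia^Tx}\rangle\langle e^{\mathrm ib\tilde\varepsilon}\rangle\big| .$$
The statistic $V_n^{(1)}$ checks the first two residual moments in the manner of Bierens [14]. The statistic $V_n^{(2)}$ checks independence in the manner of Csörgő [15].

**Rule $m$ ($m=0,1,2$).** The full model is always admissible. A submodel $\nu<\bar\nu$ is admissible if
$$\bar M_n(\nu)\le\psi_n(\nu),\qquad \operatorname{dist}(\tilde\beta,\Theta_\nu)\le\eta_n,\qquad V_n^{(m)}\le\eta_n. \tag{1}$$
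Among the admissible submodels of least complexity, select the one, $\nu^*$, whose statistic $\bar M_n$ has the largest $\chi^2$ p-value. Ties are broken by index.

Keeping only the first condition in (1) gives the rule of [1]. For $\beta_0\in\Theta_\nu^\circ$ we distinguish, following that paper, three kinds of mis-selection:

(m1) $\nu$ is not admissible;

(m2) $\nu$ is admissible, but $\nu^*\ne\nu$ and $d(\nu^*)=d(\nu)$;

(m3) $\nu$ is admissible, but $d(\nu^*)<d(\nu)$.

**Theorem 3.1.** Let Assumption $\mathcal A$ hold, let $\beta_0\in\Theta_\nu^\circ$, and write $\alpha_n=\alpha_n(d(\nu))$. Consider either Rule 0 with errors in $\mathcal E_1$, or Rule $m\in\{1,2\}$ with errors in $\mathcal E_m$ and a bounded design.

1) For $\nu<\bar\nu$,
$$\mathbb P\{(m1)\}=\mathbb P\{\bar M_n(\nu)>\psi_n(\nu)\}+O(e^{-r_n}).$$
If the design is bounded and $\ln(1/\alpha_n)=o(r_n)$, then $\mathbb P\{(m1)\}\le\alpha_n^{1-o(1)}$. If also $\ln(1/\alpha_n)=o(n^{1-2/q})$, then
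$$\mathbb P\{(m1)\}=\alpha_n(1+o(1)).$$

2) For arbitrary levels and all large $n$,
$$\mathbb P\{(m2)\}+\mathbb P\{(m3)\}\le\mathbb P\{\beta_0\notin\Theta_{\nu^*}\}\le e^{-r_n}.$$

Assumption $\mathcal A$ implies $\rho_n/\ln n\to\infty$, as one sees by separating the cases $A_n\le\sqrt n$ and $A_n>\sqrt n$. The choice $r_n=\sqrt{\rho_n\ln n}$ therefore always makes $e^{-r_n}$ smaller than every power of $n$. In comparison, the rate $B_{np}n^{-p}$ in [1] is at least of order $n^{1-p}$.

We now turn to the best possible rate. Call a selection rule $\hat\nu$ *valid on* $\mathcal E_m$ if, for every $j$, we have $\liminf_n\mathbb P\{\hat\nu=j\}>0$ whenever the true parameter lies in $\Theta_j^\circ$ and the errors belong to $\mathcal E_m$. Every consistent rule is valid. By Theorem 3.1 and the $\chi^2$ limit, Rule $m\in\{1,2\}$ is valid on $\mathcal E_m$ for bounded designs, with lower limit at least $1-\bar\alpha$.

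**Assumption $\mathcal B$.** The design points lie in a compact set $\mathcal X$, their empirical measures $\mu_n$ converge weakly to $\mu$, and $\Gamma=\int xx^T\mu(dx)$ is nonsingular.

Write $\delta_\beta(x)=x^T(\beta-\beta_0)$. For i.i.d. errors define
$$H(\delta,s)=\sup_{t\in\mathbb R^2}\Big(-\ln\mathbb E\exp\big\{t_1(\varepsilon_1-\delta)+t_2((\varepsilon_1-\delta)^2-s)\big\}\Big), \tag{2}$$
$$I_j=\inf_{\beta\in\Theta_j,\ s>0}\int H(\delta_\beta(x),s)\,\mu(dx).$$

**Theorem 3.2.** Let Assumption $\mathcal B$ hold and let $\beta_0\notin\Theta_j$. Suppose that the actual errors belong to $\mathcal E_2$ and have a continuous positive density $f$.

1) Every rule $\hat\nu$ valid on $\mathcal E_1$ satisfies $\liminf_n n^{-1}\ln\mathbb P\{\hat\nu=j\}\ge-I_j$.

2) Suppose that $\mathbb Ee^{t\varepsilon_1}$ is finite either for all small $|t|$ or only for $t=0$. Then Rule 1 satisfies
$$\lim_{n\to\infty}\frac1n\ln\mathbb P\{\nu^*=j\}=-I_j .$$
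In the second of these two cases, $I_j=0$.

The last assertion shows that the bound in Theorem 3.1 is sharp for bounded designs satisfying Assumption $\mathcal B$. Under Student errors, for instance, every rate $e^{-o(n)}$ is attainable, but no rule valid on $\mathcal E_1$ achieves $e^{-cn}$.

The situation changes when the errors are known to be identically distributed. Let $e_1$ be the first unit vector of $\mathbb R^k$, and define
$$\bar f_\beta(u)=\exp\int\ln f(u+\delta_\beta(x))\,\mu(dx),\qquad J_j=\inf_{\beta\in\Theta_j}\ \sup_{t\in\mathbb R}\Big(-\ln\int e^{tu}\bar f_\beta(u)\,du\Big).$$

**Theorem 3.3.** Let Assumption $\mathcal B$ hold, and let the master model have an intercept, $x_{i1}=1$. Let the errors belong to $\mathcal E_2$, and let $\beta_0\notin\Theta_j$.

1) If $\beta_0\notin\Theta_j+\mathbb Re_1$, then Rule 2 satisfies $\mathbb P\{\nu^*=j\}\le e^{-cn}$ for some $c>0$ and all large $n$.

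2) Suppose that the errors have a continuous positive density $f$ which is monotone in each tail. Then every rule $\hat\nu$ valid on $\mathcal E_2$ satisfies $\liminf_n n^{-1}\ln\mathbb P\{\hat\nu=j\}\ge-J_j$, and Rule 2 satisfies
$$\lim_{n\to\infty}\frac1n\ln\mathbb P\{\nu^*=j\}=-J_j .$$

Part 1) needs neither a density nor exponential moments. If all submodels contain the intercept, it covers every submodel that excludes $\beta_0$. The lower bounds in both theorems apply even to valid rules tailored to $f$ and $\beta_0$, whereas Rules 1 and 2 use neither.

If $e_1\in\Theta_j$, the proof shows that $J_j=\inf_{\beta\in\Theta_j}(-\ln\int\bar f_\beta)$. For fixed $\beta$, this expression is the umlaut information [7] between regressor and residual.

All these statements are asymptotic for a fixed parameter and error law. The cautions of Leeb and Pötscher [16] about nonuniformity apply.

## 4. Examples

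The following examples are analytical. We make no claim about finite-sample performance.

**Example 1 (normal errors).** Here
$$H(\delta,s)=\frac{\delta^2}{2\sigma^2}+\frac12\Big(\frac s{\sigma^2}-1-\ln\frac s{\sigma^2}\Big),$$
and $\bar f_\beta$ is a multiple of a normal density. It follows that
$$I_j=J_j=\frac1{2\sigma^2}\min_{\beta\in\Theta_j}(\beta-\beta_0)^T\Gamma(\beta-\beta_0).$$
This is Stein's exponent for the normal model with known variance. Thus nothing is lost in the exponent by not knowing the error law. □

**Example 2 (Laplace errors).** Let $f(u)=e^{-|u|}/2$. Consider two groups of equal size whose means differ by $2\delta>0$, and let submodel $j$ assert that the means are equal. Then
$$I_j=\sqrt{1+\delta^2}-1-\ln\frac{1+\sqrt{1+\delta^2}}2,\qquad J_j=\delta-\ln(1+\delta).$$
The second value is the two-sample exponent of [5]. For levels as in Proposition 2.2, the original rule underfits with probability $e^{-o(n)}$, so its exponent is zero. □

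**Example 3 (Student errors).** Take the cubic model with design points $i/n$ and $t(3)$ errors from the simulations in [1]. Let $\beta_0\ne0$, $\alpha_n(d)=1/n$ and $r_n=n/\ln n$. The original rule underfits with probability at least $cn^{-2}(\ln n)^{3/2}$. For all three screened rules this probability is at most $e^{-n/\ln n}$, and a true proper submodel is rejected with probability $(1+o(1))/n$. Rule 2 selects a submodel $j$ that omits a nonzero slope with probability $e^{-nJ_j+o(n)}$, where $J_j>0$. □

## 5. Proofs

The letters $c,C$ denote positive constants that do not depend on $n$. We take $n$ large and omit the index of $L_n,\tau_n,\eta_n$. Note that $A_n\ge c$, and that every negative power of $L$ is of smaller order than every power of $\eta$.

Put $\zeta_i=Z_i-x_i^T\beta_0$. Eventually $\max_i|x_i^T\beta_0|\le\tau/2$. Then $\zeta_i$ lies between $0$ and $\varepsilon_i$, and equals $\varepsilon_i$ if $|\varepsilon_i|\le\tau/2$. Hence
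$$|\zeta_i|\le2\tau,\qquad \mathbb E|\zeta_i-\varepsilon_i|\le C/\tau,\qquad |\mathbb E\zeta_i^2-\sigma^2|\le C\tau^{2-p}. \tag{3}$$

**Lemma 5.1.** Under Assumption $\mathcal A$, with errors in $\mathcal E_1$, we have $\mathbb P\{\|\tilde\beta-\beta_0\|>\eta^3\}\le e^{-r_n}$.

**Proof.** We have $\tilde\beta-\beta_0=G_n^{-1}\langle x\zeta\rangle$, and $\|\mathbb E\langle x\zeta\rangle\|\le C/\tau=o(\eta^3)$ by (3). For independent centred $\xi_i$ with $|\xi_i|\le b$ and total variance at most $v$, Bennett's inequality gives
$$\mathbb P\Big\{\Big|\sum\xi_i\Big|>t\Big\}\le2\exp\Big(-\frac t{2b}\ln\Big(1+\frac{bt}v\Big)\Big).$$
Apply this to the coordinates of $x_i(\zeta_i-\mathbb E\zeta_i)$, with $b=4A_nL$, $v=Cn$ and $t=cn\eta^3$. Eventually $bt/v\ge1+A_n$. The absolute value of the exponent is then at least $c\rho_n\eta^3/L=cr_nL^4\eta^3$, and $L^4\eta^3\to\infty$. □

For errors in $\mathcal E_2$, let $\varphi$ be their characteristic function. Put $\hat\mu_n(a)=\langle e^{\mathrm ia^Tx}\rangle$ and
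$$U_n=\sup_{\|a\|\le1,\ |b|\le1/\eta}\big|\langle e^{\mathrm i(a^Tx+b\zeta)}\rangle-\hat\mu_n(a)\varphi(b)\big|.$$

**Lemma 5.2.** Let Assumption $\mathcal A$ hold with a bounded design and errors in $\mathcal E_m$, $m\in\{1,2\}$. Then $\mathbb P\{V_n^{(m)}>\eta\}\le2e^{-r_n}$. For $m=2$ we also have
$$\mathbb P\{U_n>t\}\le L^Ce^{-cnt^2}\qquad(\eta^2\le t\le1). \tag{4}$$

**Proof.** Here $\tau\asymp L$ and $n\asymp r_nL^5$. Define
$$U_n'=\sup_{\|a\|\le1}\Big(|\langle e^{\mathrm ia^Tx}\zeta\rangle|+|\langle e^{\mathrm ia^Tx}(\zeta^2-\sigma^2)\rangle|\Big).$$
By (3), the expressions inside the absolute values in $U_n$ and $U_n'$ have expectations $o(\eta^2)$, uniformly in $(a,b)$. They are Lipschitz in $(a,b)$ with constant $CL^2$. Up to an error $\eta^2/4$, the suprema can therefore be taken over grids of at most $L^C$ points.

The summands are bounded by $1$ in $U_n$ and by $CL^2$ in $U_n'$. Hoeffding's inequality gives (4) and
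$$\mathbb P\{U_n'>\eta^2\}\le L^C\exp(-cn\eta^4/L^4)\le e^{-r_n}.$$
Likewise, (4) gives $\mathbb P\{U_n>\eta^2\}\le e^{-r_n}$.

If $\|\tilde\beta-\beta_0\|\le\eta^3$, then $\max_i|\tilde\varepsilon_i-\zeta_i|\le C\eta^3$. On this event, $U_n'\le\eta^2$ implies $\langle\zeta^2\rangle\le C$ and hence $V_n^{(1)}\le C\eta^2$. Similarly, $U_n\le\eta^2$ implies $V_n^{(2)}\le C\eta^2$, because $|b|\le1/\eta$. Lemma 5.1 completes the proof. □

The next lemma combines the self-normalised change of measure of [10] with an average over directions. Related averaging devices appear in [12] and in Fang *et al.* [17].

**Lemma 5.3.** Let the errors belong to $\mathcal E_1$ with $\sigma=1$. For fixed $m\ge1$, let $u_i\in\mathbb R^m$ satisfy $\sum u_iu_i^T=I_m$ and $\|u_i\|\le Cn^{-1/2}$. Let $y\to\infty$ with $y=o(\sqrt n)$, and put
$$W=\sum u_i\varepsilon_i,\qquad R=\frac{y\|\varepsilon\|}{\sqrt n},\qquad \Delta=y^qn^{1-q/2},\qquad Q(z)=\mathbb P\{\chi^2_m>z^2\}.$$

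1) For some $K\ge1$, $\ \mathbb P\{R<y/3\}+\mathbb P\{\|W\|>R/2+Ky\}\le e^{-y^2}$.

2) $\mathbb P\{\|W\|>R\}\le Cye^{C\Delta}Q(y)$.

3) If $\Delta\to0$, then $\mathbb P\{\|W\|>R\}=Q(y)(1+o(1))$.

**Proof.** Put $\gamma=y/\sqrt n$, so that $\Delta=n\gamma^q=o(y^2)$.

*Step 1: proof of 1).* Choose $b$ such that $\mathbb E\min(\varepsilon_i^2,b)\ge1/2$ for all $i$. Hoeffding's inequality gives $\mathbb P\{R<y/3\}\le e^{-cn}$.

Let $N$ be the number of indices with $|\varepsilon_i|>1/\gamma$. By the Cauchy-Schwarz inequality, their contribution to $W$ has norm at most $C\sqrt N R/y$. This is at most $R/2$ unless $N>cy^2$. Since $\mathbb EN\le C\Delta=o(y^2)$,
$$\mathbb P\{N>cy^2\}\le\big(e\,\mathbb EN/(cy^2)\big)^{cy^2}\le e^{-2y^2}.$$
The remaining part of $W$ has mean $O(y)$, summands bounded by $C/y$, and bounded total variance. By Bernstein's inequality, its norm exceeds $Ky$ with probability at most $e^{-2y^2}$ if $K$ is large.

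*Step 2: a weighted tail estimate.* Put $D=R^2-y^2$ and
$$T_\lambda(z)=\mathbb E\big[e^{-\lambda D/2};\ \|W\|>z\big].$$
We claim that for fixed $\lambda>0$, uniformly in $y/4\le z\le2Ky$,
$$T_\lambda(z)\le Cye^{C\Delta}Q(z),\qquad\text{and}\qquad T_\lambda(z)=Q(z)(1+O(\Delta))\ \text{ if }\Delta\to0. \tag{5}$$

For a unit vector $\omega$, let $s_i=\gamma\varepsilon_i$, $c_i=z\omega^Tu_i/\gamma$ and $g_i=\exp(c_is_i-\lambda s_i^2/2)$. The $c_i$ are bounded, so $g_i$ and $|s_i|^3g_i$ are bounded. Taylor's formula and the inequality $\min(s^2,|s|^3)\le|s|^q$ yield
$$\mathbb Eg_i=1+\tfrac12(c_i^2-\lambda)\gamma^2+O(\gamma^q),\qquad \mathbb Es_ig_i=c_i\gamma^2+O(\gamma^q),$$
$$\mathbb Es_i^2g_i=\gamma^2+O(\gamma^q),\qquad \mathbb E|s_i|^3g_i=O(\gamma^q).$$
Since $\sum c_i^2\gamma^2=z^2$, it follows that
$$\mathbb E\exp(z\omega^TW-\lambda D/2)=e^{z^2/2+O(\Delta)}.$$

Let $\mathbb P_\omega$ have density proportional to $\prod g_i$ with respect to $\mathbb P$. Under $\mathbb P_\omega$ the summands of $W$ are independent. Their sum has mean $z\omega+O(\Delta/y)$ and covariance $I_m+O(\Delta/y^2)$, and their third absolute moments add up to $O(\Delta/y^3)$.

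Bentkus [18] proved that for independent centred vectors with total covariance $I_m$, the error of normal approximation over convex sets is at most $C_m$ times the sum of the third absolute moments. Apply this after standardising, and compare the resulting normal law with that of $\xi_\omega\sim\mathcal N(z\omega,I_m)$ in total variation. For $\Delta\to0$ we obtain
$$\sup_r\big|\mathbb P_\omega\{\|W\|\le r\}-\mathbb P\{\|\xi_\omega\|\le r\}\big|\le C\Delta/y. \tag{6}$$

Let $d\omega$ be the uniform probability on the unit sphere. Put
$$\Psi(r)=\int e^{r\omega_1}d\omega,\qquad \phi(r)=\mathbf 1\{r>z\}/\Psi(zr).$$
Fubini's theorem gives
$$T_\lambda(z)=\int e^{z^2/2+O(\Delta)}\,\mathbb E_\omega\phi(\|W\|)\,d\omega,\qquad Q(z)=\int e^{z^2/2}\,\mathbb E\phi(\|\xi_\omega\|)\,d\omega .$$
As $\Psi$ is increasing on $[0,\infty)$, the supremum and total variation of $\phi$ are at most $2/\Psi(z^2)$. The standard estimates $\Psi(r)\asymp e^rr^{-(m-1)/2}$ and $Q(z)\sim c\,z^{m-2}e^{-z^2/2}$ show that $e^{z^2/2}/\Psi(z^2)\le CyQ(z)$. The bound on the supremum now gives the first part of (5). Integration by parts and (6) give the second.

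*Step 3: removing the weight.* By 1), we may restrict the event $\{\|W\|>R\}$ to $y/3\le R\le2Ky$, at the cost of $e^{-y^2}=o(Q(y))$. Put $z_a=(y^2+a)^{1/2}$. For integers $a$ with $y/4\le z_a\le2Ky$,
$$\mathbb P\{\|W\|>R,\ a\le D<a+1\}\le e^{\lambda(a+1)/2}T_\lambda(z_a),\qquad Q(z_a)\le Ce^{-a/2}Q(y).$$
Use $\lambda=1/2$ for $a\ge0$ and $\lambda=2$ for $a<0$. Summing over $a$ and applying (5) proves 2).

Now let $\Delta\to0$, and fix $0<\kappa<B$. The same summation bounds the contribution of $|D|>B$ by $(Ce^{-B/4}+o(1))Q(y)$. By (5),
$$\mathbb E\big[e^{-D/2}(1-e^{-D/2})^2;\ \|W\|>z_{-B}\big]=(T_1-2T_2+T_3)(z_{-B})=o(Q(y)).$$
Consequently,
$$\mathbb E\big[e^{-D/2};\ |D|>\kappa,\ \|W\|>z_{-B}\big]=o(Q(y)).$$
Thus $\kappa<|D|\le B$ contributes $o(Q(y))$. The contribution of $|D|\le\kappa$ lies between
$$e^{-\kappa/2}T_1(z_\kappa)-o(Q(y))\quad\text{and}\quad e^{\kappa/2}T_1(z_{-\kappa}).$$
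These bounds equal $(e^{-\kappa}+o(1))Q(y)$ and $(e^{\kappa}+o(1))Q(y)$. Letting $\kappa\to0$ and $B\to\infty$ proves 3). □

**Lemma 5.4.** Let Assumption $\mathcal B$ hold with errors in $\mathcal E_2$. Let $w$ be continuous on $\mathcal X\times\mathbb R$, and suppose that
$$\mathbb E\sup_{x\in\mathcal X,\ 0\le\theta\le1}e^{w(x,\theta\varepsilon_1)}<\infty,\qquad \int\ln\mathbb Ee^{w(x,\varepsilon_1)}\,\mu(dx)<-I .$$
Then there is $\kappa>0$ such that $\mathbb P\{\langle w(x,\zeta)\rangle\ge-\kappa\}\le e^{-nI}$ for large $n$.

**Proof.** The function $x\mapsto\mathbb Ee^{w(x,\varepsilon_1)}$ is continuous and positive. The variable $\zeta_i$ lies between $0$ and $\varepsilon_i$, and differs from $\varepsilon_i$ only if $|\varepsilon_i|>\tau/2$. Hence $\mathbb Ee^{w(x_i,\zeta_i)}-\mathbb Ee^{w(x_i,\varepsilon_i)}\to0$ uniformly in $i$. By Markov's inequality and the convergence of $\mu_n$, the probability is at most
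$$\exp\Big\{n\Big(\kappa+\int\ln\mathbb Ee^{w(x,\varepsilon_1)}\mu(dx)+o(1)\Big)\Big\}.$$
Take $\kappa$ small. □

The last lemma records two standard arguments, from Stein's lemma and from the proof of Cramér's theorem; see [19].

**Lemma 5.5.** 1) Let the $Y_i$ be independent under both $\mathbb P$ and $\mathbb P'$, and let $\ell_i$ be the log-likelihood ratio of $\mathbb P'$ to $\mathbb P$ for $Y_i$. Suppose that the $\ell_i$ are uniformly bounded $\mathbb P'$-almost surely, and that $\langle\mathbb E'\ell\rangle\to I$. If $\liminf\mathbb P'(E_n)>0$, then $\liminf n^{-1}\ln\mathbb P(E_n)\ge-I$.

2) Let upper semicontinuous functions $\phi_N:\mathbb R^d\to[-\infty,\infty)$ decrease pointwise to $\phi$ as $N\to\infty$. If $\phi_N(t)\to-\infty$ as $\|t\|\to\infty$ for some $N$, then $\sup\phi_N\downarrow\sup\phi$.

**Proof.** 1) For $\kappa>0$,
$$\mathbb P(E_n)\ge e^{-n(I+\kappa)}\big(\mathbb P'(E_n)-\mathbb P'\{\langle\ell\rangle>I+\kappa\}\big).$$
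The last probability tends to zero by Chebyshev's inequality.

2) Let $h=\lim_N(\sup\phi_N)$, which we may assume finite. For large $N$, the sets $\{\phi_N\ge h\}$ are nonempty, compact and nested. At a common point we have $\phi\ge h$. □

We apply part 2) to functions $-\ln\int e^{t^Tv}\pi(dv)$. They are upper semicontinuous by Fatou's lemma. They tend to $-\infty$ at infinity whenever $0$ is interior to the convex hull of the support of $\pi$.

**Proof of Proposition 2.1.** We may take $\sigma=1$. Write $\psi=\psi_n(\nu)$. Along subsequences on which $\psi$ is bounded, both assertions follow from the $\chi^2$ limit. So assume $\psi\to\infty$, in which case $\psi\sim2\ln(1/\alpha_n)$.

Let $W$ and $W'$ be the coordinate vectors of $(\Pi-\Pi_\nu)\varepsilon$ and $\Pi_\nu\varepsilon$ in orthonormal bases of the respective ranges. Both have the form required in Lemma 5.3, since $\Pi_{ii}\le C/n$. If $l(\nu)=0$, put $W'=0$. With $\theta=\psi/(n-l(\nu))$ and $y^2=n\theta$,
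$$\{\bar M_n(\nu)>\psi\}=\{\|W\|^2>R^2-\theta\|W'\|^2\}.$$
By part 1) of the lemma, $\|W'\|^2\le CR^2$ outside an event of probability at most $e^{-y^2}$. Therefore
$$\mathbb P\{\|W\|>R\}\le\mathbb P\{\bar M_n(\nu)>\psi\}\le\mathbb P\{\|W\|>(1-C\theta)^{1/2}R\}+e^{-y^2}.$$

Lemma 5.3 applies to both outer probabilities, with squared thresholds $\psi+O(\psi^2/n)$. In case 1), $\Delta\to0$ and $\psi^2/n\to0$, so both are $\alpha_n(1+o(1))$. In case 2), $\Delta=o(\psi)$, and the upper bound is $\exp(-\psi/2+o(\psi))$. □

**Proof of Proposition 2.2.** Let $b=Kn/\sqrt{t_n}$, so that $b/\sqrt n\to\infty$. The events
$$E_i=\Big\{|\varepsilon_i|>b,\ \sum_{i'\ne i}\varepsilon_{i'}^2\le2\sigma^2n\Big\}$$
are eventually disjoint. By independence and Markov's inequality, $\mathbb P(E_i)\ge\frac12\mathbb P\{|\varepsilon_1|>b\}$.

On $E_i$ we have $\|\Pi Y\|^2\le C(\varepsilon_i^2/n+n)$ and $\|Y\|\ge|\varepsilon_i|-C\sqrt n$, with $C$ independent of $K$. Thus $\|Y-\Pi_jY\|^2\ge\varepsilon_i^2/2$ for all $j$. If $K$ is large, then for large $n$
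$$\bar M_n(j)\le C+Ct_n/K^2\le t_n\le\psi_n(j).$$
Summing $\mathbb P(E_i)$ over $i$ gives the result. □

**Proof of Theorem 3.1.** Suppose that $\|\tilde\beta-\beta_0\|\le\eta^3$. For large $n$, the second condition in (1) then holds exactly for the submodels containing $\beta_0$, because every other submodel is at a fixed positive distance from $\beta_0$. By the definition of $\Theta_\nu^\circ$, both (m2) and (m3) imply $\beta_0\notin\Theta_{\nu^*}$. Lemma 5.1 proves part 2).

By Lemmas 5.1 and 5.2, the true submodel violates the second or third condition in (1) with probability at most $3e^{-r_n}$. This gives the first formula of part 1). The other assertions follow from Proposition 2.1, since $\ln(1/\alpha_n)=o(r_n)$ implies $e^{-r_n}=o(\alpha_n)$. □

In the remaining proofs, $\mathcal S$ denotes the linear span of the functions $e^{\mathrm ia^Tx}$, $\|a\|\le1$. It is closed under conjugation. It is dense in $C(\mathcal X)$, because difference quotients in $a$ approximate every monomial uniformly.

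**Proof of Theorem 3.2.** 1) Fix $\beta\in\Theta_j$ and $s>0$. Let $\bar\delta>\max_{\mathcal X}|\delta_\beta|$ and $N^2>\bar\delta^2+s$. Consider the densities proportional to
$$e^{\theta_1u+\theta_2u^2}f(u)\mathbf 1\{|u|\le N\}.$$
For a minimal exponential family with compact support, the mean map is a homeomorphism onto the interior of the convex support [20, Theorem 3.6]. Here that interior is $\{(v_1,v_2):v_1^2<v_2<N^2\}$. So for $|\delta|\le\bar\delta$ the family contains a law $F_\delta$ with mean $\delta$ and variance $s$, whose parameter is continuous in $\delta$.

The Kullback-Leibler divergence of $F_\delta$ from the true error law equals $H_N(\delta,s)$, defined as in (2) with the expectation restricted to $|\varepsilon_1|\le N$. Indeed, the two moment conditions are the first-order conditions for that concave maximisation. In particular, $H_N(\cdot,s)$ is continuous.

Take $\beta'\in\Theta_j^\circ$ close to $\beta$. Under $\mathbb P'$, let the variables $Y_i-x_i^T\beta_0$ be independent with laws $F_{\delta_{\beta'}(x_i)}$. This is a regression model with parameter $\beta'$ and bounded errors of mean zero and variance $s$. Validity on $\mathcal E_1$ and Lemma 5.5 1) give
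$$\liminf_n n^{-1}\ln\mathbb P\{\hat\nu=j\}\ge-\int H_N(\delta_{\beta'}(x),s)\,\mu(dx).$$
Let $\beta'\to\beta$, and then $N\to\infty$. Lemma 5.5 2) gives $H_N\downarrow H$, so the integrals converge. Optimising over $\beta$ and $s$ proves 1).

2) Rule 1 is valid on $\mathcal E_1$. By 1), it suffices to show for each $I<I_j$ that submodel $j$ is admissible with probability $O(e^{-nI})$. Put $t_*=\sup\{t:\mathbb Ee^{t\varepsilon_1^2}<\infty\}$.

*Case $t_*>0$.* Fix $\beta\in\Theta_j$ and $s\ge0$. Then $\int H(\delta_\beta,s)\,d\mu>I$. This includes $s=0$: the errors have no atoms, so taking $t_1=0$ and $t_2\to-\infty$ shows that $H(\delta,0)=\infty$.

The function maximised in (2) is concave. It is finite on $\mathcal T=\mathbb R\times(-\infty,t_*)$, where it is jointly continuous in $(\delta,t)$, and it equals $-\infty$ outside the closure of $\mathcal T$. The supremum may therefore be taken over a countable dense subset of $\mathcal T$. By monotone convergence, there is a measurable, finitely valued function $t:\mathcal X\to\mathcal T$ such that
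$$w(x,u)=t_1(x)(u-\delta_\beta(x))+t_2(x)\big((u-\delta_\beta(x))^2-s\big)$$
satisfies $\int\ln\mathbb Ee^{w(x,\varepsilon_1)}\mu(dx)<-I$.

Approximate $t$ in $L^1(\mu)$ by a continuous function with values in the convex hull of its range, and then uniformly by elements of $\mathcal S$. We may thus assume that $t_1,t_2$ are real elements of $\mathcal S$ and that $t(\mathcal X)$ is a compact subset of $\mathcal T$. Then $w(x,u)\le C+t'u^2$ for some $t'\in(0,t_*)$, so Lemma 5.4 applies and supplies some $\kappa>0$.

We have
$$\zeta_i-\delta_\beta(x_i)=\tilde\varepsilon_i+x_i^T(\tilde\beta-\beta). \tag{7}$$
If $V_n^{(1)}\le\eta$ and $\|\tilde\beta-\beta\|+|\tilde s-s|<\varrho\le1$, it follows that $|\langle w(x,\zeta)\rangle|\le C(\eta+\varrho)$. Hence there is $\varrho=\varrho(\beta,s)>0$ such that, for large $n$,
$$\mathbb P\{V_n^{(1)}\le\eta,\ \|\tilde\beta-\beta\|+|\tilde s-s|<\varrho\}\le e^{-nI}. \tag{8}$$

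Since $t_*>0$, Markov's inequality gives $\mathbb P\{\langle\varepsilon^2\rangle>B\}\le e^{-nI}$ for large $B$. Outside this event, $(\tilde\beta,\tilde s)$ lies in a fixed bounded set, because
$$\|X(\tilde\beta-\beta_0)\|^2+\|\tilde\varepsilon\|^2=\|\zeta\|^2\le\|\varepsilon\|^2.$$
If $j$ is also admissible, then $(\tilde\beta,\tilde s)$ is within distance $\eta$ of a fixed compact subset of $\Theta_j\times[0,\infty)$. Finitely many of the neighbourhoods in (8) cover this compact set, and for large $n$ they cover its $\eta$-neighbourhood. A union bound finishes this case.

*Case $t_*=0$.* The expectation in (2) is now infinite for $t_2>0$. As $s\to\infty$, the function being maximised decreases to $-\infty$ where $t_2<0$, and is unchanged where $t_2=0$. By Lemma 5.5 2),
$$H(\delta,s)\downarrow H_\infty(\delta):=\sup_{t\in\mathbb R}\big(-\ln\mathbb Ee^{t(\varepsilon_1-\delta)}\big).$$
Since $H(\cdot,s)$ is locally bounded by the proof of 1), we get $I_j=\inf_{\beta\in\Theta_j}\int H_\infty(\delta_\beta)\,d\mu$.

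If $\mathbb Ee^{t\varepsilon_1}$ is finite only at zero, then $I_j=0$ and the upper bound is trivial. Otherwise, let $\mathcal T$ be the interior of the interval on which it is finite. For $\beta\in\Theta_j$, the approximation used above gives a function $w(x,u)=t_1(x)(u-\delta_\beta(x))$ with $t_1\in\mathcal S$, $t_1(\mathcal X)\subset\mathcal T$ and $\int\ln\mathbb Ee^{w}d\mu<-I$. Its envelope in Lemma 5.4 is at most $C(1+e^{\varepsilon_1\min t_1}+e^{\varepsilon_1\max t_1})$, which is integrable. We obtain (8) with no restriction on $\tilde s$.

Finally, $\|\tilde\beta-\beta_0\|\le C\langle|\varepsilon|\rangle$, and $\mathbb P\{\langle|\varepsilon|\rangle>B\}\le e^{-nI}$ for large $B$. A finite cover of a compact subset of $\Theta_j$ completes the proof. □

**Proof of Theorem 3.3.** Let $\vartheta$ be the vector $\tilde\beta-\beta_0$ with its first coordinate replaced by zero. Then $\tilde\varepsilon_i$ differs from $\zeta_i-x_i^T\vartheta$ by a quantity not depending on $i$.

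Fix $\kappa_0\in(0,1]$ with $\kappa_0\|x\|\le1$ on $\mathcal X$. If $a_1=0$ and $\|a\|=\kappa_0$, then $a^Tx$ takes values in $[-1,1]$. It is not $\mu$-almost surely constant, since $\Gamma$ is nonsingular and the model has an intercept. By compactness and locally uniform convergence of characteristic functions, there is $c_1>0$ such that $|\hat\mu_n(a)|\le1-c_1$ for all such $a$ and all large $n$.

For $\vartheta\ne0$, choose $b=\kappa_0/\|\vartheta\|$ and $a=b\vartheta$ in the definition of $V_n^{(2)}$. Provided that $b\le1/\eta$, this gives
$$V_n^{(2)}\ge\big|\langle e^{\mathrm ib\zeta}\rangle-\hat\mu_n(a)\langle e^{\mathrm i(b\zeta-a^Tx)}\rangle\big|. \tag{9}$$

1) If $j$ is admissible, then $\|\vartheta\|\ge\operatorname{dist}(\beta_0,\Theta_j+\mathbb Re_1)-\eta\ge c_0>0$. Take $\kappa_0$ so small that $|\varphi|\ge1/2$ on $[0,\kappa_0/c_0]$. By (9),
$$\eta\ge V_n^{(2)}\ge|\varphi(b)|\big(1-|\hat\mu_n(a)|^2\big)-2U_n\ge c_1/2-2U_n.$$
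Thus $U_n>c_1/5$ for large $n$. Since $L\le n$, the assertion follows from (4).

2) *Step 1: the lower bound.* Fix $\beta\in\Theta_j$ and $N>0$. Let $t_N$ maximise
$$\phi_N(t)=-\ln\int_{-N}^Ne^{tu}\bar f_\beta(u)\,du .$$
The density $g$ proportional to $e^{t_Nu}\bar f_\beta(u)$ on $[-N,N]$ has mean zero, and $\int g\ln(g/\bar f_\beta)=\phi_N(t_N)$.

Let $\mathbb P'$ be the model with parameter $\beta'\in\Theta_j^\circ$ and i.i.d. errors with density $g$. Under $\mathbb P$, the variable $Y_i-x_i^T\beta'$ has density $f(\cdot+\delta_{\beta'}(x_i))$. The log-likelihood ratios are therefore uniformly bounded under $\mathbb P'$, and their average expectation tends to $\int g\ln(g/\bar f_{\beta'})$. Apply Lemma 5.5 1), let $\beta'\to\beta$, and then let $N\to\infty$ using Lemma 5.5 2). Optimising over $\beta$ gives the lower bound $-J_j$.

This bound applies to Rule 2. It remains to show, for each $J<J_j$, that submodel $j$ is admissible with probability $O(e^{-nJ})$.

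*Step 2: large slopes.* Suppose that $\|\vartheta\|>B$ and $V_n^{(2)}\le\eta$. From (9) and $|\zeta_i|\le|\varepsilon_i|$ we get
$$\langle\min(2,\kappa_0|\varepsilon|/B)\rangle\ge c_1-\eta\ge c_1/2.$$
For every $\lambda>0$, this event has probability at most
$$\Big(e^{-\lambda c_1/2}\,\mathbb Ee^{\lambda\min(2,\kappa_0|\varepsilon_1|/B)}\Big)^n .$$
Choosing first $\lambda$ and then $B$ large makes this at most $e^{-nJ}$. From now on we restrict attention to $\|\vartheta\|\le B$.

*Step 3: a local bound.* Fix $\beta\in\Theta_j$ and choose $t$ with $\int e^{tu}\bar f_\beta(u)\,du<e^{-J}$. Write $\delta=\delta_\beta$ and $\bar\delta=\max_{\mathcal X}|\delta|$. By tail monotonicity, $\bar f_\beta(u)\ge f(u+\bar\delta\operatorname{sgn}u)$ for large $|u|$. Hence $\mathbb Ee^{t\varepsilon_1}<\infty$.

Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[-N,N]$, and zero outside $[-N-1,N+1]$. For $T>N+1$, define
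$$h(x,u)=\chi(u)\big(\ln\bar f_\beta(u)-\ln f(u+\delta(x))\big),\qquad |u|\le T,$$
and extend $h$ to be $2T$-periodic in $u$. This function is bounded and uniformly continuous, its supremum norm does not depend on $T$, and
$$\int h(x,u)\,\mu(dx)=0\quad\text{for every }u. \tag{10}$$

Set $w(x,u)=t(u-\delta(x))+h(x,u-\delta(x))$. Applying the weighted arithmetic-geometric mean inequality on $[-T,T]$, we find
$$\mathbb Ee^{w(x,\varepsilon_1)}\le\int e^{tu}\bar f_\beta(u)\,du+\int_{|u|>N}e^{tu}f(u+\delta(x))\,du+e^{\|h\|_\infty}\int_{|u|>T}e^{tu}f(u+\delta(x))\,du .$$
Choose first $N$ and then $T$ so large that the supremum over $x$ of the right side is less than $e^{-J}$. The envelope in Lemma 5.4 is at most $C(1+e^{t\varepsilon_1})$, so that lemma applies to $w$.

On the event $V_n^{(2)}\le\eta$ we have, uniformly in $z\in\mathbb R$,
$$\langle h(x,\tilde\varepsilon+z)\rangle=\frac1n\sum_{i=1}^n\int h(x,\tilde\varepsilon_i+z)\,\mu_n(dx)+o(1)=o(1), \tag{11}$$
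with deterministic bounds on the remainders. To check the first equality, replace $h$ by $e^{\mathrm i(a^Tx+bu)}$ with $\|a\|\le1$ and $b\in(\pi/T)\mathbb Z$. The difference of the two averages is then at most $\eta$ as soon as $|b|\le1/\eta$. By the density of $\mathcal S$ and Fejér's theorem, finite linear combinations of these functions approximate $h$ uniformly. The second equality follows from (10), the convergence of $\mu_n$, and the equicontinuity of the functions $h(\cdot,u)$.

The intercept gives $\langle\tilde\varepsilon\rangle=0$. Combining this with (7), (11), the uniform continuity of $h$ and Lemma 5.4, we obtain $\varrho=\varrho(\beta)>0$ such that, for large $n$,
$$\mathbb P\{V_n^{(2)}\le\eta,\ \|\tilde\beta-\beta\|<\varrho\}\le e^{-nJ}. \tag{12}$$
If $t=0$ can be chosen, the uniformity in $z$ in (11) gives the stronger bound
$$\mathbb P\{V_n^{(2)}\le\eta,\ \operatorname{dist}(\tilde\beta,\beta+\mathbb Re_1)<\varrho\}\le e^{-nJ}. \tag{13}$$

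*Step 4: covering.* Suppose first that $e_1\notin\Theta_j$. Deleting the first coordinate is then injective on $\Theta_j$. If $j$ is admissible and $\|\vartheta\|\le B$, it follows that $\tilde\beta$ is within $\eta$ of a fixed compact subset of $\Theta_j$. A finite cover and (12) give the bound $O(e^{-nJ})$.

Suppose now that $e_1\in\Theta_j$, and let $\beta\in\Theta_j$. By Jensen's inequality, $\bar f_\beta(u)\le\int f(u+\delta_\beta(x))\,\mu(dx)$, so $\bar f_\beta$ has a finite first moment. Since $\bar f_{\beta+ze_1}(u)=\bar f_\beta(u+z)$, we can choose $z$ with $\int u\bar f_{\beta+ze_1}(u)\,du=0$. For the parameter $\beta+ze_1$, Jensen's inequality shows that the supremum in the definition of $J_j$ is attained at $t=0$. Therefore
$$-\ln\int\bar f_\beta(u)\,du\ge J_j>J.$$
So (13) holds for every $\beta\in\Theta_j$. If $j$ is admissible and $\|\vartheta\|\le B$, then $\beta_0+\vartheta$ is within $\eta$ of a fixed compact subset of $\Theta_j$, and it differs from $\tilde\beta$ by a multiple of $e_1$. A finite cover and (13) complete the proof. □
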